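# Approximation Thresholds for Minimal Clustering Modification on a Single Feature

Claude

*Autonomous unpublished manuscript*

## Abstract

Minimal clustering modification asks for the fewest points to move so that a given clustering meets new diameter bounds. The hardness results of Kuo et al. (2017) concern whether bounds on two or more features can be met at all. We study one feature with at most $t$ distinct bounds. For fixed $t$ feasibility is then easy, and all the difficulty lies in the objective. Already for $t=2$, we show that approximating the number of moves within $5/4-\varepsilon$ is NP-hard. For every fixed $t$, we match this with a $5/4$-approximation in quasi-polynomial time, and give a $3/2$-approximation in polynomial time. When all clusters share one bound, the ratio $17/16-\varepsilon$ is still NP-hard, and the best polynomial-time ratio for the number of points left in place is exactly $1/2$, unless P = NP.

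## Introduction

Suppose a school has formed project groups from its pupils' interests and later decides to limit the range of ages in each group. If only a few different limits are in use, finding groups that obey them is an easy covering problem on a line. The school, however, also wants as few pupils as possible to change groups. How much harder does this make the problem?

Kuo et al. (2017) introduced such questions under the name *minimal clustering modification* (MCM). They proved that feasibility is NP-complete for two features, and also for three clusters when the number of features is unbounded. Neither theorem involves the number of moves, and neither covers one feature. We study their model, which allows a separate bound for each cluster, in that remaining case.

**Problem 1. *One-Feature MCM.***
*Input:* $n$ rational points on a line, not necessarily distinct; a clustering $\Pi$ into nonempty clusters $P_1,\dots,P_k$; and bounds $\delta_1,\dots,\delta_k\ge0$ taking at most $t$ distinct values.
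*Output:* A *feasible* clustering $\Pi'$, in which each cluster $c$ has diameter at most $\delta_c$, that minimizes
$$d(\Pi,\Pi')=|\{p:\Pi'[p]\ne\Pi[p]\}|.$$

We write OPT for the minimum and call $n-d(\Pi,\Pi')$ the number of points *kept*. Our contributions for this one-feature problem are the following.

- With two distinct bounds, approximating OPT within $5/4-\varepsilon$ is NP-hard.
- Ratio $5/4$ is achievable in time $n^{O(t\log n)}$, and ratio $3/2$ in time $n^{O(t)}$. So for each fixed $t\ge2$, the threshold for quasi-polynomial algorithms is exactly $5/4$, unless all of NP can be solved in quasi-polynomial time.
- With one common bound, approximating OPT within $17/16-\varepsilon$ is NP-hard.
- With one common bound, the polynomial-time threshold for the number of points kept is exactly $1/2$, unless P = NP.

After reviewing related work we state the lower bounds, and then develop the algorithms that match them. The lower bounds are proved in the Appendix.

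## Related Work

**Clustering Modification** has been approached through constraint programming (Kuo et al. 2017; Beauchamp et al. 2023). A graph analogue is the repair of an improper coloring (Garnero et al. 2018). Arkin et al. (2018) prove hardness for covering colored points by intervals, but their colors restrict which points may share an interval. We know of no earlier approximation guarantee or hardness result for Problem 1 with fixed $t$.

**Label-Consistent Clustering** (Chakraborty et al. 2025; Gadekar, Gionis, and Marette 2025) and its map-consistent extension (Gadekar et al. 2026) fix a relabeling budget and approximate the clustering cost. We enforce the geometric requirement exactly and approximate the number of relabelings. Chakraborty et al. propose minimizing changes to labels from $\{1,\dots,k\}$ as future work.

**Techniques.** The linear program in our $5/4$-approximation and its top-down rounding are adapted from Lee, Nagarajan, and Shen (2016), who build on Gupta, Talwar, and Witmer (2013). Rohwedder and Zenklusen (2026) use related programs for paths in layered graphs. Our reductions use partition systems (Lund and Yannakakis 1994), separable permutations (Bose, Buss, and Lubiw 1998), and a recursive composition in the spirit of Halperin and Krauthgamer (2003). The new ingredients are the geometric encodings, the decomposition of clusters into sites, and the charging of the rounding loss to moved points.

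## Complexity of Modification Along One Feature

Throughout, $\varepsilon>0$ is an arbitrarily small constant.

**Two diameter bounds.** Our main lower bound needs only two kinds of cluster.

**Theorem (1).** *For $t=2$, it is NP-hard to approximate OPT within $5/4-\varepsilon$, even when a feasible clustering is supplied.*

**One common bound.** This is the reclustering problem of Kuo et al. with a single attribute. A greedy scan decides feasibility, yet neither objective has an approximation scheme unless P = NP.

**Theorem (2).** *For $t=1$, it is NP-hard on feasible instances to approximate (a) OPT within $17/16-\varepsilon$, and (b) the maximum number of points kept within $1/2+\varepsilon$.*

**More bounds or more features.** A padding argument shows why we restrict both $t$ and the number of features.

**Proposition (3).** *It is NP-hard to approximate OPT within $n^{1-\varepsilon}$, even when a feasible clustering is supplied, if $t$ is unbounded. The same holds for two features when all clusters have the same pair of bounds.*

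See the Appendix for the three proofs.

## Approximation Algorithms

All running times omit a polynomial factor in the input length.

**Theorem (4).** *For Problem 1, deterministic algorithms can decide feasibility and, on feasible instances, find a solution with at most $\frac32\mathrm{OPT}$ moves in time $n^{O(t)}$, or at most $\frac54\mathrm{OPT}$ moves in time $n^{O(t\log n)}$.*

**Theorem (5).** *For feasible instances with $t=1$, a polynomial-time algorithm keeps at least half as many points as an optimal solution.*

### Covers and Sites

**Covers.** Let $X$ be the set of data values and let $W_c=|P_c|$. Points are counted with multiplicity. A *cover* gives each cluster $c$ a closed interval $I_c$ of length $\delta_c$ so that the intervals together contain $X$.

A cover yields a feasible clustering: leave each point in its cluster if possible, and otherwise move it to a cluster whose interval contains it. The cost is $\sum_c(W_c-|P_c\cap I_c|)$. Conversely, every feasible clustering yields a cover of no greater cost with all left endpoints in $X$.

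It makes no difference whether empty clusters are allowed. Returning one point of $P_c$ to an empty cluster $c$ preserves feasibility and lowers the cost, so this can be repeated until no cluster is empty.

**Sites.** An interval $[x,x+\delta_c]$ with $x\in X$ is *useful* for $c$ if it contains more than $W_c/5$ points of $P_c$. The *sites* of $c$ are the connected components of the union of its useful intervals. Let $\mathcal S_c$ be the set of these sites. Sites of different clusters are treated as different objects.

**Lemma 1.** *Cluster $c$ has at most four sites, each of length at most $8\delta_c$.*

*Proof.* Repeatedly choose the leftmost useful interval disjoint from those already chosen. At most four are chosen. Every useful interval starts inside a chosen interval $[x,x+\delta_c]$, and therefore lies in $[x,x+2\delta_c]$. ∎

### Encoding Covers as Paths

We describe a nondeterministic sweep through $X$ in increasing order. At each $x$ it performs a *covering step*, followed by one *closing step* for each site whose last useful interval starts at $x$.

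- **Covering step at $x$.** The sweep may open one interval $[x,x+\delta]$, where $\delta$ is one of the bounds. It may also *reserve* this interval for one site, provided the interval is a useful interval of that site and the site has no reservation. The *reach* is the largest right endpoint opened in covering steps so far. It must be at least $x$ after the step.
- **Closing step for $s\in\mathcal S_c$.** If $s$ has a reservation, the sweep deletes the reservation and *offers* that interval to $c$. Otherwise it either offers nothing, or opens a new useful interval of $s$ and offers it to $c$.

For each $\delta$, the number of opened intervals of length $\delta$ may not exceed the number of clusters with bound $\delta$. At most $16t$ reservations may be pending at once.

A *state* records the $t$ counters, the reach, the pending reservations and, after a closing step, the offer just made. There are at most $5n$ steps and $n^{O(t)}$ states per step. Complete runs are thus paths in a layered graph of size $n^{O(t)}$.

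For a run and a site $s\in\mathcal S_c$, let $g_s$ be the number of points of $P_c$ in the interval offered at $s$, or $0$ if there is no offer. An empty maximum is $0$.

**Lemma 2.** *(a) Any run can be converted in polynomial time into a cover of cost at most $n-\sum_c\max_{s\in\mathcal S_c}g_s$.*

*(b) For any cover $(I_c)$ with left endpoints in $X$, some run makes the single offer $I_c$ to each $c$ for which $I_c$ is useful, and makes no other offers.*

*Proof.* (a) The reach condition ensures that the opened intervals contain $X$. Each is offered at most once. Every cluster with an offer takes its best offer. By the counter limits, the remaining opened intervals can be given to distinct remaining clusters with matching bounds. Any clusters still left take arbitrary intervals.

(b) Choose an inclusion-minimal subfamily $F$ of the cover that contains $X$. No two members of $F$ have the same left endpoint, and no three share a point of the line. Open the members of $F$ in covering steps, reserving each useful $I_c\in F$ for the site of $c$ containing it. Open each other useful $I_c$ when its site closes.

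Only the limit on reservations needs checking. By Lemma 1, a reserved interval of length $\delta$ that is pending at $x$ starts in $[x-8\delta,x]$. Divide this range into eight closed pieces of length $\delta$. All intervals of length $\delta$ starting in one piece contain its right endpoint, so at most two of them belong to $F$. This gives at most 16 reservations per bound. ∎

In particular, a run exists exactly when the instance is feasible. It remains to handle the fact that a cluster may receive several offers but can use only one.

### Choosing a Path

*Proof of Theorem (4).* Fix an optimal cover with left endpoints in $X$, and let $w_c^*=|P_c\cap I_c|$. Call the run given by Lemma 2(b) the *reference run*.

**Ratio 3/2.** For $s\in\mathcal S_c$, give the closing step of $s$ the weight $\max\{0,(3g_s-W_c)/2\}$, and compute a run of maximum weight. The reference run has weight at least
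$$\sum_c(3w_c^*-W_c)/2=n-\tfrac32\mathrm{OPT}.$$
The sites of $c$ are disjoint, so $\sum_{s\in\mathcal S_c}g_s\le W_c$ and at most two of them have positive weight. If one does, its weight is at most $g_s$. If two do, their total weight is
$$\frac{3(g_s+g_{s'})-2W_c}{2}\le\frac{g_s+g_{s'}}2.$$
In both cases the total for $c$ is at most $\max_s g_s$. Lemma 2(a) gives the ratio.

**The linear program.** Place the steps, in order, at the nodes of a balanced binary search tree. Let $A(i)$ consist of step $i$ and its ancestors. Introduce a variable $y(\alpha)\ge0$ for every $i$ and every assignment $\alpha$ of states to $A(i)$, and put $y(\emptyset)=1$. For each $i$ and each assignment $\alpha$ to $A(i)\setminus\{i\}$, require
$$\sum_{\sigma\text{ a state of step }i}y(\alpha,\sigma)=y(\alpha).$$
Set $y(\alpha)=0$ if $\alpha$ contains an illegal first state or an illegal transition between consecutive steps.

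Given such $y$, sample states from the root downward. Use fresh randomness at each node, choosing $\sigma$ with probability $y(\alpha,\sigma)/y(\alpha)$ when the ancestors have states $\alpha$. Then $\Pr[\alpha]=y(\alpha)$ for every variable. Of any two consecutive steps, one is an ancestor of the other, so the outcome is always a run.

Let $O_s$ be the event that an offer is made at $s$. For distinct sites $s,s'$ of the same cluster, let $j$ be the lowest common ancestor of their closing steps. For every assignment $\alpha$ to $A(j)$, require
$$\Pr[\alpha\wedge O_s]+\Pr[\alpha\wedge O_{s'}]\le y(\alpha).\tag{1}$$
Both probabilities are sums of variables, since $A(j)$ is contained in the ancestor set of each closing step.

Finally, put $h_s=\mathbb I[O_s]\,(5g_s-W_c)/4$ for $s\in\mathcal S_c$, and maximize $\mathbb E\sum_sh_s$, which is linear in $y$. The reference run defines a 0/1 solution. It satisfies (1) because it makes at most one offer per cluster. A cluster without an offer in that run has $5w_c^*-W_c\le0$. Hence an optimal $y$ satisfies
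$$\mathbb E\sum_sh_s\ge\sum_c\frac{5w_c^*-W_c}{4}=n-\tfrac54\mathrm{OPT}.\tag{2}$$

**Ratio 5/4.** Condition on an assignment $\alpha$ as in (1). The events $O_s$ and $O_{s'}$ are then independent: either the two steps lie in different subtrees of $j$, or one of them is $j$ and its event is determined. Their conditional probabilities satisfy $p+p'\le1$, so $pp'\le(p+p')^2/4\le(p+p')/4$. Averaging over $\alpha$ gives
$$\Pr[O_s\wedge O_{s'}]\le\tfrac14\big(\Pr[O_s]+\Pr[O_{s'}]\big).$$
Fix $c$, and let $n_s=|P_c\cap s|$. Since $g_s\le n_s\mathbb I[O_s]$,
$$\mathbb E\min(g_s,g_{s'})\le\tfrac14\big(n_{s'}\Pr[O_s]+n_s\Pr[O_{s'}]\big).$$
Define
$$\Phi_c=\sum_{s\in\mathcal S_c}g_s-\sum_{\{s,s'\}\subseteq\mathcal S_c,\ s\ne s'}\min(g_s,g_{s'}).$$
The pairs containing a site with largest $g_s$ show that $\Phi_c\le\max_sg_s$. Disjointness of the sites gives $\sum_{s'\ne s}n_{s'}\le W_c-g_s$. Therefore
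$$\mathbb E\,\Phi_c\ \ge\ \sum_{s\in\mathcal S_c}\mathbb E\Big[g_s-\tfrac14\mathbb I[O_s](W_c-g_s)\Big]=\sum_{s\in\mathcal S_c}\mathbb E\,h_s.$$
By (2) and Lemma 2(a), the expected cost is at most $\frac54\mathrm{OPT}$.

**Complexity.** The tree has depth $O(\log n)$, so the program has size $n^{O(t\log n)}$. To derandomize, fix states from the root downward without decreasing the conditional expectation of $\sum_c\Phi_c$. Each term depends on at most two states. Its conditional expectation can thus be computed within the same time bound by enumerating assignments to two root paths. ∎

### Keeping Points Under a Common Bound

*Proof of Theorem (5).* Let $z_1=\min X$, and let $z_{j+1}$ be the least data value exceeding $z_j+\delta$, for as long as one exists. The intervals $L_j=[z_j,z_j+\delta]$, $1\le j\le m$, contain $X$, and feasibility implies $m\le k$.

Consider covers that give $L_1,\dots,L_m$ to distinct clusters and give every other cluster its individually best interval. A maximum-weight bipartite matching finds the best such cover.

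In an optimal cover, choose $c_j$ with $z_j\in I_{c_j}$. These clusters are distinct. The data in $I_{c_1}$ lie in $L_1$. For $j>1$ the data in $I_{c_j}$ lie in $L_{j-1}\cup L_j$, because $z_j-\delta>z_{j-1}$. Put $L_0=L_m$. The two assignments $c_j\mapsto L_j$ and $c_j\mapsto L_{j-1}$ together keep at least as many points as the optimum, so one of them keeps at least half. ∎

## Conclusions and Future Work

Minimal modification remains hard on a single feature, even when feasibility is easy. For each fixed $t\ge2$, the hardness factor $5/4$ cannot be raised unless NP has quasi-polynomial algorithms. For one common bound, the factor $1/2$ for points kept is tight in polynomial time unless P = NP.

Two gaps remain for the number of moves. We do not know whether ratio $5/4$ is achievable in polynomial time. For $t=1$, our results place the quasi-polynomial threshold only between $17/16$ and $5/4$.

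## Appendix

### Clauses and Tracks

**Clauses.** We use the hardness of Label Cover (Arora et al. 1998; Raz 1998). An instance is a bipartite graph without isolated vertices, with a map $\pi_e:Q\to Q$ on each edge, where $Q=\{0,\dots,q-1\}$. A labeling $\lambda$ of the vertices *satisfies* the edge $e=(u,v)$ if $\pi_e(\lambda_u)=\lambda_v$. For every $\eta>0$ there is a constant $q\ge2$ for which it is NP-hard to distinguish the following cases.

- **YES:** some labeling satisfies every edge.
- **NO:** every labeling satisfies at most an $\eta$ fraction of the edges.

For each edge $e=(u,v)$ and each $Y\subseteq Q$, form a *clause* with left literal "$\pi_e(\lambda_u)\in Y$" on $u$ and right literal "$\lambda_v\notin Y$" on $v$. Let $\Gamma$ be the set of clauses, indexed by the pairs $(e,Y)$.

**Lemma 3.** *If a labeling violates a $\varphi$ fraction of the edges, then the fractions of clauses with zero, one and two true literals are $\varphi/4$, $1-\varphi/2$ and $\varphi/4$.*

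*Proof.* On a satisfied edge exactly one literal is true for every $Y$. On a violated edge, a uniformly random $Y$ makes the two literals independent fair bits. ∎

**Tracks.** A *track* of period $q$ has one *background point* at each integer of $[0,mq]$. The background point at $iq$ is *anchor* $i$. Further points may be placed in $[0,mq]$. When there are several tracks, they are translated to lie at least $q$ apart, and each is described in its own coordinates.

For $b\in Q$, let
$$J(i,b)=[(i-1)q+b+1,\ iq+b].$$
This interval has length $q-1$ and contains anchor $i$. If $b_0\ge\dots\ge b_m$, then $J(0,b_0),\dots,J(m,b_m)$ contain all integers of $[0,mq]$, because each interval starts at most one unit after its predecessor ends. The next lemma is a converse.

**Lemma 4.** *Suppose all points lie on tracks of period $q$, all bounds are less than $q$, and $k$ is the number of anchors. In a feasible clustering, each cluster contains exactly one anchor. On any track, let $K_i$ be the cluster containing anchor $i$, and let $a_i=\lfloor\max K_i\rfloor-iq\in Q$. Then:*

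1. *Every point at $iq$ belongs to $K_i$, and every point between anchors $i$ and $i+1$ belongs to $K_i$ or $K_{i+1}$.*
2. *For $i<m$, the background point $iq+a_i+1$ belongs to $K_{i+1}$, and $a_{i+1}\le a_i$.*

*Proof.* No cluster contains two anchors, so each contains exactly one. Every point is at distance less than $q$ from its cluster's anchor. This gives $a_i\in Q$ and part 1. The point $z=iq+a_i+1$ exceeds $\max K_i$ and is at most $(i+1)q$, so $z\in K_{i+1}$. Hence $\max K_{i+1}<z+q$, which gives $a_{i+1}\le a_i$. ∎

### Proof of Theorem (1)

**Construction.** Take a Label Cover instance with parameter $\eta$, and let $R=\lceil16q/\eta\rceil$. Each vertex receives a track. Its inner anchors, meaning all but the first and last, are arranged in $R$ consecutive blocks called *rounds*.

Make $N=R^2|\Gamma|$ *copies* $(\gamma,r,r')$, where $\gamma\in\Gamma$ and $1\le r,r'\le R$. If $\gamma$ comes from the edge $(u,v)$, the copy owns two private anchors. One is in round $r$ of $u$ and carries the left literal. The other is in round $r'$ of $v$ and carries the right literal. These are all the inner anchors.

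For each inner anchor $i$ and each label $a$ that makes its literal false, add a background point at $iq+a+\frac13$, called a *bump*. Let $B$ be the total number of background points, let $M=\lceil B/\eta\rceil$, and let $k$ be the number of anchors. The initial clusters are as follows.

- Each copy has a *clause cluster* with bound $q-1$. It consists of $M$ new points at each of the copy's two anchors.
- The other $k-N$ clusters are *fillers* with bound $q-\frac23$. They partition the background points arbitrarily into nonempty sets.

The construction has polynomial size for fixed $\eta$.

**Feasibility and the YES case.** Take any labeling. On the track of a vertex with label $a$, use the intervals $J(i,a)$, each extended to the right by $\frac13$. They contain every integer point and every bump.

The extension of $J(i,a)$ is needed only if there is a bump at $iq+a+\frac13$. So it can be dropped at each anchor whose literal is true. By Lemma 3 there are exactly $N$ such anchors. Giving their intervals to the clause clusters and the others to the fillers yields a cover. Thus a feasible clustering can always be supplied.

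If the labeling satisfies every edge, each copy owns exactly one anchor with a true literal. Giving each clause cluster the interval of that anchor shows that
$$\mathrm{OPT}\le MN+B\le(1+\eta)MN.$$

**The NO case.** Fix a feasible clustering. Call a round *clean* if $a_{i-1}=a_i=a_{i+1}$ for all its anchors $i$, and take this common value as the label of the round. Label the other rounds arbitrarily. By Lemma 4, the sequence $(a_i)$ changes at most $q-1$ times along a track. Each change affects at most two rounds, so fewer than $2q$ rounds per track are not clean.

Suppose a clause cluster keeps a point. Then it is $K_i$ for one of its own anchors $i$, and it keeps at most $M$ points. We claim that if the round of $i$ is clean with label $a$, then $a$ makes the literal at $i$ true.

By Lemma 4, $K_i$ contains $(i-1)q+a+1$. Its bound is $q-1$, so $\max K_i\le iq+a$. If the literal were false, the bump at $iq+a+\frac13$ would belong to $K_{i+1}$. This would give
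$$\max K_{i+1}\le iq+a+\tfrac13+q-\tfrac23<(i+1)q+a,$$
contradicting $a_{i+1}=a$. The claim follows.

Now choose one round uniformly and independently on each track. Their labels form a labeling, under which at most a $(3+\eta)/4$ fraction of the clauses have a true literal, by Lemma 3. Taking expectations, at most $(3+\eta)N/4$ copies have a literal that is true under the label of its round. At most $4qN/R\le\eta N/4$ copies have an anchor in a round that is not clean. By the claim, the clusters of all remaining copies keep nothing. Hence
$$\mathrm{OPT}\ge2MN-\Big(\frac34+\frac\eta2\Big)MN=\Big(\frac54-\frac\eta2\Big)MN.$$
The ratio between the two cases tends to $5/4$ as $\eta\to0$. ∎

### Proof of Theorem (2)

**Encoding a tree on a track.** Consider an ordered rooted tree whose internal nodes are marked AND or OR, and whose leaves $1,\dots,N$, numbered from left to right, are colored. Let $C$ be the set of colors used. A *selection* is a set of leaves in which every two have an AND node as their lowest common ancestor.

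Give the root the values $1,\dots,N$. Recursively divide each node's values among its children in consecutive blocks of the appropriate sizes, in decreasing order at AND nodes and increasing order at OR nodes. Let $\theta_\ell$ be the value reaching leaf $\ell$. A set of leaves is a selection exactly when its values decrease from left to right.

Use one track with $q=N+2$ and $m=3N$. Let $k=3N+1$, and give every cluster the bound $q-1$. This instance is feasible. Associate with leaf $\ell$ the anchor $i_\ell=3\ell-1$ and the *window* $J_\ell=J(i_\ell,\theta_\ell)$. For any selection $S$ there is a nonincreasing sequence $b_0,\dots,b_m$ in $Q$ with
$$b_{i_\ell-1}=b_{i_\ell}=b_{i_\ell+1}=\theta_\ell\qquad(\ell\in S).\tag{3}$$
All points added below are integers of the track, so the intervals $J(i,b_i)$ contain them.

In both parts, $B$ is the number of background points and $M=\lceil B/\eta\rceil$. Fewer than $k$ clusters are described explicitly. The others are nonempty fillers that partition the background points.

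**Part (a).** For every $\eta>0$, it is NP-hard to distinguish satisfiable CNF formulas with exactly three literals per clause from those in which at most a $7/8+\eta$ fraction of the clauses can be satisfied (Håstad 2001).

Given a formula, take an AND root with one OR child per variable. Below that child put one AND node over the variable's positive occurrences and one over its negative occurrences, omitting empty nodes. Each occurrence is a leaf colored by its clause. Selections are exactly the consistent sets of occurrences.

Each color has a cluster with $M$ points at the anchor of each of its three leaves. Each leaf $\ell$ also has two *guard clusters* of $3M|C|$ coincident points each. They lie just outside $J_\ell$, at $(i_\ell-1)q+\theta_\ell$ and at $i_\ell q+\theta_\ell+1$.

If the formula is satisfiable, select one true occurrence per clause and use (3). The two guards of any leaf $\ell$ lie in distinct intervals among those indexed by $i_\ell-1,i_\ell,i_\ell+1$, and these triples are disjoint for different leaves. Give each guard an interval containing it. For a selected leaf, the guards take the two outer intervals, leaving $J_\ell$ for the cluster of its color. The fillers take the rest. Thus $\mathrm{OPT}\le(2+\eta)M|C|$.

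In the other case, fix a feasible clustering. If some guard keeps no point, the cost is at least $3M|C|$. Otherwise, let $S$ be the set of leaves $\ell$ for which $K_{i_\ell}$ is the cluster of $\ell$'s color. For $\ell\in S$, Lemma 4 forces the left guard to be $K_{i_\ell-1}$ and the right guard to be $K_{i_\ell+1}$. The first gives $a_{i_\ell-1}\ge\theta_\ell$. The second, with the bound $q-1$, gives $a_{i_\ell+1}\le\theta_\ell$. For $\ell<\ell'$ in $S$ we obtain
$$\theta_\ell\ge a_{i_\ell+1}\ge a_{i_{\ell'}-1}\ge\theta_{\ell'},$$
so $S$ is a selection. A color cluster keeps at most $M$ points, and keeps none unless its color occurs in $S$. Hence $\mathrm{OPT}\ge(3-\frac78-\eta)M|C|$. The ratio tends to $17/16$.

**Part (b).** We first amplify the gap for trees.

**Lemma 5.** *For every $\eta>0$, it is NP-hard to distinguish trees in which some selection contains every color from trees in which each selection contains at most an $\eta$ fraction of the colors.*

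*Proof.* Start from Label Cover with soundness $1/2$ and its clauses $\Gamma$. We let leaves carry sets of colors. At the end, each such leaf is replaced by an AND node over singly colored leaves.

Let $T_0$ be one leaf carrying the only color of a set $C_0$, and put $C_{h+1}=\Gamma\times C_h\times C_h$. The tree $T_{h+1}$ has an AND root with an OR child for each vertex $v$. That child has an AND child for each label $a$. Below it is one copy of $T_h$ for each clause $\gamma$ having a literal on $v$ that $a$ makes true. In this copy, replace each leaf's color set $Z$ by $\{\gamma\}\times Z\times C_h$ if the literal is the left one, and by $\{\gamma\}\times C_h\times Z$ if it is the right one.

Every clause has a literal that some label makes true, so by induction every color occurs. For fixed $h$ the size is polynomial. A selection in $T_{h+1}$ consists of a labeling together with a selection, possibly empty, in each copy below a chosen label.

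In the YES case, induction gives a selection containing every color. In the NO case, let $f_h$ be the largest fraction of $C_h$ contained in a selection of $T_h$. For a clause $\gamma$ with zero, one or two true literals, the selected fraction of $\{\gamma\}\times C_h\times C_h$ is at most $0$, $f_h$ or $1-(1-f_h)^2$, respectively. An optimal selection of $T_{h+1}$ uses a labeling that violates some fraction $\varphi\ge1/2$ of the edges. By Lemma 3,
$$f_{h+1}\le\Big(1-\frac\varphi2\Big)f_h+\frac\varphi4\big(2f_h-f_h^2\big)\le f_h-\frac{f_h^2}{8}.$$
Thus $1/f_{h+1}\ge1/f_h+1/8$, and $h=\lceil8/\eta\rceil$ suffices. ∎

Encode a tree from Lemma 5 on a track. The cluster of each color has $M$ points at each endpoint of $J_\ell$, for every leaf $\ell$ of that color. There are no guards.

If a selection contains every color, choose one of its leaves for each color. By (3), each color cluster can take the window of its chosen leaf, so at least $2M|C|$ points can be kept.

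In the other case, fix a feasible clustering. Different windows are more than $q$ apart, so a color cluster keeps points from at most one window. To keep more than $M$ points, it must contain both endpoints of some $J_\ell$ of its color. It then spans exactly $J_\ell$, so it is $K_{i_\ell}$ and $a_{i_\ell}=\theta_\ell$. By Lemma 4, the leaves for which this happens form a selection. At most $\eta|C|$ color clusters therefore keep more than $M$ points, and none keeps more than $2M$. The total kept is at most
$$(1+\eta)M|C|+B\le(1+2\eta)M|C|.$$
The ratio tends to $1/2$. ∎

### Proof of Proposition (3)

Feasibility is NP-hard in both settings. For two features this is Theorem 1 of Kuo et al. (2017).

For one feature, use 3-Partition, which is NP-hard with unary input (Garey and Johnson 1979). Given integers $u_1,\dots,u_{3m}\in(b/4,b/2)$ with sum $mb$, take $m$ far-apart blocks of $b$ consecutive integers, with bounds $\delta_c=u_c-1$ and any initial clustering. Cluster $c$ holds at most $u_c$ points, all from one block. Since $\sum_cu_c=mb$, feasibility is equivalent to partitioning the integers into $m$ groups of sum $b$.

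Now take a feasibility instance of either kind with $n_0\ge3$ points, and let $M=n_0^{\lceil3/\varepsilon\rceil}$. Add $n_0+1$ clusters, each consisting of $M$ copies of the same remote point and having the bounds of an existing cluster. Merging these clusters frees one cluster for each original point, which supplies a feasible clustering.

If the original instance is feasible, then $\mathrm{OPT}\le n_0$. Otherwise some new cluster must receive an original point and lose all its own points, so $\mathrm{OPT}\ge M$. Since $n\le n_0^2M$, we have $n_0\,n^{1-\varepsilon}<n_0^3M^{1-\varepsilon}\le M$. An $n^{1-\varepsilon}$-approximation would therefore distinguish the two cases. ∎
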